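# The Adversarial Consistency of Regularized Surrogate Risks: A Sharp Threshold at One Derivative

Claude

*Autonomous unpublished manuscript*

## Abstract

No convex loss is adversarially consistent: some minimizing sequences of the adversarial surrogate risk fail to minimize the adversarial classification risk. We ask whether regularization selects such sequences, and find that the answer depends on the penalty. For every consistent convex loss, dimension, perturbation norm and radius, adversarial training with a vanishing Sobolev or Hölder penalty of order $s$ is consistent for all data distributions if and only if $s\le 1$. For $s\le 1$ we prove a distribution-free risk bound that requires no tuning of the decision threshold. For Sobolev penalties with $s>1$, training fails at every regularization strength on a distribution with four labeled points. The Gaussian kernel is also inconsistent, and the Laplace kernel is consistent only in dimension one.

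## 1 Introduction

Classifiers with high test accuracy can often be fooled by very small changes to their inputs [4, 18]. The usual defense is adversarial training, which minimizes the worst-case value of a surrogate loss $\phi$ over an $\epsilon$-ball around each example. The loss is called *adversarially consistent* if, whatever the data distribution, driving this surrogate risk to its infimum also drives the adversarial classification risk to its infimum.

Meunier et al. [15] showed that convex losses never have this property. Frank and Niles-Weed [10] then proved that it holds exactly when $\inf_\alpha \phi(\alpha)/2+\phi(-\alpha)/2<\phi(0)$. The negative half of their theorem uses a minimizing sequence built by hand. On a ball where the two labels are equally likely, its $n$th term equals $1/n$ at the center and $-1/n$ elsewhere. These small changes of sign cost almost nothing in surrogate risk, but they let the adversary defeat both classes.

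A learning method does not return an arbitrary minimizing sequence. Typically it minimizes the surrogate risk plus a penalty $\lambda N(f)^2$ and sends $\lambda$ to zero. We therefore ask: *which penalties select a good minimizing sequence?* One might expect stronger smoothness penalties to be better at removing changes of sign. The opposite is true.

**Our Contributions:**

- Section 4 answers the question on the two classical scales of smoothness.

  > **Informal Theorem.** Let $\phi$ be a convex loss that is consistent in standard classification. Adversarial training with $\phi$ and a Sobolev or Hölder penalty of order $s$ is consistent if and only if $s\le 1$.

  Both directions extend beyond these scales. The positive result covers penalties that do not increase when a slice is removed from the range of $f$. The negative result covers, under mild conditions, all penalties that force $f$ to be continuously differentiable.

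- Section 5 gives a dimension-free bound for the Lipschitz penalty and shows that the threshold $s=1$ also appears when training on random samples.

The mechanism is as follows. Where the labels are tied, symmetry can force the trained function to be odd, and it then classifies optimally only if it vanishes on a whole ball. The data exert a bounded force on $f$. Against a first-order penalty, this force can hold $f$ exactly flat, at the price of a kink on the boundary of the ball. Against a penalty of higher order it cannot.

## 2 Related Works

A convex loss is consistent in standard classification precisely when it has a negative derivative at the origin [2]. In that setting the choice of penalty hardly matters for consistency: on a compact domain, any universal kernel works if $\lambda$ decays slowly enough [16].

In the adversarial setting, two routes around the negative results of [10, 15] are known. The first restricts the distribution. For absolutely continuous data, Frank [8] shows that convex losses are consistent exactly when the adversarial Bayes classifier is unique up to degeneracy, and [9] proves distribution-dependent risk bounds. The second route changes the classifier. Li and Telgarsky [14] bound the excess adversarial classification risk of $f-t$ for an optimally chosen threshold $t$. They also show that exact minimizers of the unpenalized convex risk are optimal classifiers, and that continuous functions approach the optimal risk. Our Lemma 2 is a variant of that last fact. Our positive result concerns penalized minimizers, keeps the threshold at zero, and places no condition on the distribution. Yadav et al. [19] give algorithms for the adversarial training of kernel machines. We know of no earlier result showing that a universal kernel can be adversarially inconsistent.

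Several of our tools are classical. Thresholding the minimizer of a convex problem is a standard idea for total variation [6], and Bungert et al. [5] connected it to adversarial training. The condition we place on good penalties is a weak form of the contraction property of Dirichlet forms [3]. Lemma 4 is a version of balayage from potential theory, built with Kac's device of killing at a large rate [12].

## 3 Problem Setup

Section 3.1 recalls the adversarial risks, and Section 3.2 introduces penalties and the associated notion of consistency.

### 3.1 Surrogate Risks

A data distribution on $\mathbb R^d\times\{-1,+1\}$ is described by two measures $\mathbb P_1,\mathbb P_0$ on $\mathbb R^d$, of total mass one, which carry the labels $+1$ and $-1$. Fix a norm $\|\cdot\|$ and a radius $\epsilon>0$. We write $B(x)$ for the closed $\epsilon$-ball around $x$ and $|\cdot|$ for the Euclidean norm. Set
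$$S_\epsilon f(x)=\sup_{B(x)}f,\qquad I_\epsilon f(x)=\inf_{B(x)}f .$$
For Borel $f$ these functions are universally measurable [11]. The adversarial classification risk and its surrogate are
$$R^\epsilon(f)=\int S_\epsilon(\mathbf 1_{f\le0})\,d\mathbb P_1+\int S_\epsilon(\mathbf 1_{f>0})\,d\mathbb P_0,\qquad R^\epsilon_\phi(f)=\int \phi(I_\epsilon f)\,d\mathbb P_1+\int\phi(-S_\epsilon f)\,d\mathbb P_0 .$$
Let $R^\epsilon_*$ be the infimum of $R^\epsilon$ over Borel functions. We make the following assumption throughout.

**Assumption 1.** The loss $\phi:\mathbb R\to[0,\infty)$ is convex and non-increasing, tends to $0$ at $+\infty$, and is differentiable at $0$ with $\kappa:=-\phi'(0)>0$.

The hinge, squared hinge, logistic and exponential losses all qualify. For $g:\mathbb R^d\to[0,1]$ we also use
$$L^\epsilon(g)=\int(1-I_\epsilon g)\,d\mathbb P_1+\int S_\epsilon g\,d\mathbb P_0 ,$$
which satisfies $L^\epsilon(\mathbf 1_{f>0})=R^\epsilon(f)$.

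### 3.2 Penalties

A *penalty* is a seminorm $N$ on the real-valued Borel functions that may take the value $+\infty$. For $\lambda>0$, regularized adversarial training minimizes the convex functional
$$J_\lambda(f)=R^\epsilon_\phi(f)+\lambda N(f)^2 .$$
Comparison with $f=0$ shows that any minimizer satisfies
$$\lambda N(f)^2\le J_\lambda(f)\le\phi(0).\tag{1}$$

**Definition 1.** The pair $(\phi,N)$ is *adversarially consistent* if $R^\epsilon(f_n)\to R^\epsilon_*$ for every data distribution, every sequence $\lambda_n\to0$, and every choice of minimizers $f_n$ of $J_{\lambda_n}$.

Our main examples are indexed by an order $s>0$. Write $s=k+\sigma$, with $k\ge0$ an integer and $\sigma\in(0,1]$. The Sobolev and Hölder norms are
$$\|f\|_{H^s}=\|(1-\Delta)^{s/2}f\|_{L^2},\qquad \|f\|_{\mathrm{Lip}_s}=\sum_{|\beta|\le k}\sup|\partial^\beta f|+\sum_{|\beta|=k}\sup_{x\ne y}\frac{|\partial^\beta f(x)-\partial^\beta f(y)|}{|x-y|^\sigma}.$$
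The next lemma shows that Definition 1 is not vacuous for these penalties. Here and below, $C(\mathbb R^d)$ carries the topology of locally uniform convergence.

**Lemma 1.** *The functional $J_\lambda$ has a minimizer if $N$ is a Sobolev norm, or if $\{N\le1\}$ is a compact subset of $C(\mathbb R^d)$. The second case includes the Hölder norms.*

**Lemma 2.** *The infimum of $L^\epsilon$ over $[0,1]$-valued functions in $C_c^\infty$ is at most $R^\epsilon_*$. The infimum of $R^\epsilon_\phi$ over $C_c^\infty$ equals its infimum over Borel functions.*

Both lemmas are proved in Appendix A. By Lemma 2, if $N$ is finite on $C_c^\infty$, then the functions $f_n$ of Definition 1 form a minimizing sequence of $R^\epsilon_\phi$. Thus any failure of a Sobolev or Hölder penalty is caused by which minimizing sequence it selects.

For $t>0$, let
$$T_t(\alpha)=\alpha-\min(\max(\alpha,0),t).$$
This map collapses the interval $[0,t]$ to the origin.

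**Definition 2.** A penalty is *contractive* if $N(T_t\circ f)\le N(f)$ for all $f$ and all $t>0$.

**Lemma 3.** *The Sobolev and Hölder norms of order $s\le1$ are contractive.*

This lemma is also proved in Appendix A.

## 4 Adversarially Consistent Penalties

We first prove a risk bound for contractive penalties. We then give two counterexamples, one for Sobolev norms and one for penalties that enforce differentiability. Both are needed, because a function in $H^s$ with $s>1$ need not even be continuous when $d$ is large.

### 4.1 Contractive Penalties

A near-minimal value of $R^\epsilon_\phi(f)$ does not imply a near-minimal value of $R^\epsilon(f)$, so we use first-order optimality instead. We remove the slice of $f$ between the levels $0$ and $t$, and insert a competing classifier of height $t$. As $t\to0$, the resulting inequality compares the two classification risks.

**Proposition 1.** *Let $N$ be contractive and let $f$ minimize $J_\lambda$. For every Borel $g:\mathbb R^d\to[0,1]$ with $N(g)<\infty$,*
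$$R^\epsilon(f)\le L^\epsilon(g)+\frac{2\lambda}{\kappa}N(f)N(g)\le L^\epsilon(g)+\frac{2\sqrt{\lambda\phi(0)}}{\kappa}N(g).\tag{2}$$

*Proof.* Let $f_t=T_t\circ f+tg$. Then $N(f_t)\le N(f)+tN(g)$, so the optimality of $f$ gives
$$R^\epsilon_\phi(f_t)-R^\epsilon_\phi(f)\ge-2\lambda tN(f)N(g)-\lambda t^2N(g)^2.\tag{3}$$
We now bound the left side from above. Put $m=I_\epsilon f$ and $M=S_\epsilon f$. Since $R_\phi^\epsilon(f)<\infty$ and $\phi(-\infty)=\infty$, the function $m$ is finite $\mathbb P_1$-a.e. and $M$ is finite $\mathbb P_0$-a.e. Define
$$v=I_\epsilon g-\mathbf 1_{m>0},\qquad w=S_\epsilon g-\mathbf 1_{M>0}.$$
These functions take values in $[-1,1]$ and satisfy $mv\le0$ and $Mw\le0$. Convexity of $\phi$ implies
$$\phi(a+b)-\phi(a)\le\phi(b)-\phi(0)\qquad\text{whenever }ab\le0.\tag{4}$$
All $o(t)$ terms below are uniform in $x$.

Because $T_t$ is non-decreasing, $I_\epsilon f_t\ge T_t(m)+tI_\epsilon g\ge m+tv$. Hence (4) gives
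$$\phi(I_\epsilon f_t)-\phi(m)\le\phi(tv)-\phi(0)=-\kappa tv+o(t).$$
Likewise $S_\epsilon f_t\le T_t(M)+tS_\epsilon g$. If $M\notin(0,t)$, the right side equals $M+tw$, and (4) gives
$$\phi(-S_\epsilon f_t)-\phi(-M)\le\phi(-tw)-\phi(0)=\kappa tw+o(t).$$
If $M\in(0,t)$, then $S_\epsilon f_t\le t$, so the same difference is at most $\phi(-t)-\phi(0)\le\kappa tw+2\kappa t+o(t)$.

Note that $\mathbb P_0(0<M<t)\to0$ as $t\to0$. We integrate these bounds, combine them with (3), divide by $\kappa t$ and let $t\to0$. The result is
$$-\frac{2\lambda}\kappa N(f)N(g)\le-\int v\,d\mathbb P_1+\int w\,d\mathbb P_0=L^\epsilon(g)-\mathbb P_1(m\le0)-\mathbb P_0(M>0).$$
Since $R^\epsilon(f)\le\mathbb P_1(m\le0)+\mathbb P_0(M>0)$, the first inequality in (2) follows. The second follows from (1). ∎

### 4.2 Sobolev Penalties of Order Greater than One

Let $e_1$ be the first coordinate vector, and let $\varrho$ be the reflection that changes the sign of the first coordinate. For $p\in(0,1/2)$ and $b>2\epsilon/\|e_1\|$, consider the distribution
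$$\mathbb P_1=p\,\delta_0+(\tfrac12-p)\,\delta_{be_1},\qquad \mathbb P_0=p\,\delta_0+(\tfrac12-p)\,\delta_{-be_1}.\tag{5}$$
The balls $F=B(0)$ and $F_\pm=B(\pm be_1)$ are disjoint, so $R^\epsilon_*=p$.

**Proposition 2.** *Let $s>1$ and $N=\|\cdot\|_{H^s}$. There is a $b_0\ge 2\epsilon/\|e_1\|$, depending only on $s$, $d$, $\epsilon$ and the norm, with the following property. For all $b>b_0$, $p\in(0,1/2)$ and $\lambda>0$, every minimizer $f$ of $J_\lambda$ for the distribution (5) takes both signs on subsets of $F$ of positive Lebesgue measure. In particular,*
$$R^\epsilon(f)\ge2p=2R^\epsilon_* .$$
*If the norm is invariant under $\varrho$, one can take $b_0=2\epsilon/\|e_1\|$.*

For $\ell_2$ or $\ell_\infty$ perturbations, for example, $b=3\epsilon$ works for all $s>1$ at once. Taking $p$ near $1/2$ brings the risk of the trained classifier arbitrarily close to $1$.

Here is the plan of the proof. The minimizer is odd, so it suffices to show that it cannot vanish on $F$. Optimality forces $\mu=(1-\Delta)^sf$ to be a finite measure. Write $s=k+\sigma$ as before, now with $k\ge1$. The operator $(1-\Delta)^k$ is local, so if $f$ vanishes on $F$, then so does $(1-\Delta)^kf=(1-\Delta)^{-\sigma}\mu$. Two different potentials of $\mu$ then vanish on $F$, and the maximum principle for $(1-\Delta)^\sigma$ shows that this is impossible.

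For $a>0$, let $G_a$ be the convolution kernel of $(1-\Delta)^{-a}$. It is positive, radial and strictly decreasing in $|x|$, it has integral one, and it satisfies [1]
$$G_a(x)=(c_a+o(1))\,|x|^{a-(d+1)/2}e^{-|x|}\quad\text{as }|x|\to\infty,\qquad c_a>0.\tag{6}$$
Let $\mathcal K$ be the cone of functions $\psi$ with $\psi\circ\varrho=-\psi$ and $\psi\ge0$ on $\{x_1>0\}$. We use the maximum principle in the following form, which is proved in Appendix B.

**Lemma 4.** *Let $\sigma\in(0,1]$, and let $\psi$ be a bounded integrable Borel function. There are continuous functions $z_n$, and bounded functions $\beta_n$ vanishing outside $F$, such that:*

1. *$z_n=G_\sigma*(\psi-\beta_n)$ everywhere, and $\|\beta_n\|_{L^1}\le\|\psi\|_{L^1}$.*
2. *$|z_n|\le\sup|\psi|$, and $z_n(x)\to0$ for every $x\in F$.*
3. *If $\psi$ is odd, so is $z_n$. If $\varrho F=F$ and $\psi\in\mathcal K$, then $z_n\in\mathcal K$.*

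*Proof of Proposition 2.* **Symmetry.** Let $\tilde J$ be the functional on $H^s$ obtained from $J_\lambda$ by using essential suprema and infima. Clearly $\tilde J\le J_\lambda$. Since the three balls are disjoint, any function with $\tilde J<\infty$ can be changed on a null set so that equality holds. Hence a minimizer $f$ of $J_\lambda$ also minimizes $\tilde J$.

The functional $\tilde J$ is strictly convex and invariant under $f\mapsto-f(-\,\cdot)$, so $f$ is odd a.e. In the same way, $f\circ\varrho=-f$ a.e. when the norm is invariant under $\varrho$. If $f$ does not take both signs on subsets of $F$ of positive measure, oddness forces $f=0$ a.e. on $F$. We assume this and derive a contradiction.

**Optimality.** Let $h\in C_c^\infty$, with positive and negative parts $h^+$ and $h^-$. The loss is non-increasing and locally Lipschitz. Letting $t\downarrow0$ in $\tilde J(f+th)\ge\tilde J(f)$ therefore gives
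$$-2\lambda\langle f,h\rangle_{H^s}\le C\Big(\sup_F|h|+\sup_{F_+}h^-+\sup_{F_-}h^+\Big),$$
with $C$ independent of $h$. It follows that $\mu=(1-\Delta)^sf$ is a finite signed measure supported on $F\cup F_+\cup F_-$. This measure is odd, non-negative on $F_+$, and non-positive on $F_-$.

Moreover, $\mu\ne0$. Indeed, if $h\in C_c^\infty$ equals $0$ on $F$ and $\pm1$ on $F_\pm$, then $\tilde J(th)=\tilde J(0)-(1-2p)\kappa t+o(t)$, so the zero function is not the minimizer.

**Two potentials.** We have $f=G_s*\mu$. The integrable function $u=G_\sigma*\mu$ is nonzero, and it equals $(1-\Delta)^kf$ as a distribution. It therefore vanishes a.e. on the interior of $F$, and hence a.e. on $F$. For $\psi$ and $z_n$ as in Lemma 4, Fubini's theorem gives
$$\int z_n\,d\mu=\int u\,(\psi-\beta_n)\,dx=\int u\psi\,dx.$$
Dominated convergence gives $\int_Fz_n\,d\mu\to0$. Consequently
$$\int u\psi\,dx=\lim_{n\to\infty}\int_{F_+\cup F_-}z_n\,d\mu.\tag{7}$$
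Since $u\ne0$ and $\psi$ is arbitrary, (7) implies $\mu(F_+)>0$.

Now set $\psi_0(x)=x_1\mathbf 1_F(x)$ and $\psi_1=G_k*\psi_0$. Because $G_k*u=f$,
$$\int u\psi_1\,dx=\int f\psi_0\,dx=0.\tag{8}$$

**Norms invariant under $\varrho$.** The connected set $F_+$ is disjoint from its mirror image $F_-$, so it lies in $\{x_1>0\}$. By (7) and Lemma 4, $\int u\psi\,dx\ge0$ for every bounded integrable $\psi\in\mathcal K$. Since $u\circ\varrho=-u$, it follows that $u\ge0$ a.e. on $\{x_1>0\}$. On the other hand, $\psi_1\circ\varrho=-\psi_1$, and for $x_1>0$,
$$\psi_1(x)=\int_{y_1>0}\big(G_k(x-y)-G_k(x-\varrho y)\big)\psi_0(y)\,dy>0.$$
Thus (8) forces $u=0$, a contradiction.

**General norms.** Apply Lemma 4 to $\psi_1$, so that $z_n=G_s*\psi_0-G_\sigma*\beta_n$. These functions do not depend on $b$, $p$, $\lambda$ or $\phi$. By (6), as $b\to\infty$, uniformly in $y\in F$ and in $n$,
$$G_s*\psi_0(be_1+y)=b^{s-(d+1)/2}e^{-b}\Big(c_se^{-y_1}\int_Fx_1e^{x_1}dx+o(1)\Big),$$
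$$|G_\sigma*\beta_n(be_1+y)|=O\big(b^{\sigma-(d+1)/2}e^{-b}\big).$$
Since $F=-F$, we have $\int_Fx_1e^{x_1}dx=\int_Fx_1\sinh(x_1)\,dx>0$. Because $s>\sigma$, for each sufficiently large $b$ there is a $c>0$ such that $z_n\ge c$ on $F_+$ for all $n$. Both $z_n$ and $\mu$ are odd, so (7) yields $\int u\psi_1\,dx\ge2c\,\mu(F_+)>0$. This contradicts (8). ∎

### 4.3 Penalties that Enforce Differentiability

The next counterexample needs neither a Hilbert space structure nor a formula for the penalty.

**Proposition 3.** *Let $N$ be a penalty such that*

1. *$N(f(-\,\cdot))=N(f)$ for all $f$,*
2. *$\{N\le1\}$ is a compact subset of $C(\mathbb R^d)$, and $\{N<\infty\}$ is dense in $C(\mathbb R^d)$,*
3. *every $f$ with $N(f)<\infty$ is continuously differentiable.*

*Then $(\phi,N)$ is not adversarially consistent. Specifically, there are a compactly supported distribution, a sequence $\lambda_n\to0$, and minimizers $f_n$ of $J_{\lambda_n}$ with $R^\epsilon(f_n)\ge R^\epsilon_*+1/10$.*

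These conditions hold for the Hölder norms of order $s>1$. They also hold for the RKHS norm of any universal $C^2$ kernel $K$ with $K(-x,-y)=K(x,y)$, such as the Gaussian kernel (see [17, Chapter 4]). For an RKHS norm the minimizer is unique.

The proof slides the tied points toward the rest of the data. A differentiable function that vanishes on a ball also has zero gradient on the boundary of that ball, so a small slide is free to first order. If the minimizer always vanished around the tied points, the optimal value could never increase. But it must increase when the tied points come into conflict with new data.

*Proof.* Fix $e$ with $\|e\|=1$. Let $\Theta$ be the set of pairs $(\tau,Q)$, where $\tau\in[0,\epsilon]$ and $Q$ is a probability measure on $[2\epsilon,4\epsilon]$. With the weak topology on $Q$, the space $\Theta$ is compact and metrizable. To each pair associate the distribution
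$$\mathbb P_1=\tfrac15(\delta_{\tau e}+\delta_{-\tau e})+\tfrac1{10}\int\delta_{re}\,dQ(r),\qquad\mathbb P_0=\tfrac15(\delta_{\tau e}+\delta_{-\tau e})+\tfrac1{10}\int\delta_{-re}\,dQ(r),$$
and put $F_\tau=B(\tau e)\cup B(-\tau e)$. A constant classifier shows that $R^\epsilon_*\le1/2$.

The risk $R^\epsilon_\phi(f)$ is jointly continuous in $(f,\tau,Q)\in C(\mathbb R^d)\times\Theta$, and the sublevel sets of $N$ are compact. Together with (1), this shows that for fixed $\lambda$ the optimal value $W_\lambda(\tau,Q)$ is continuous on $\Theta$. It also shows that along a convergent sequence of parameters, any sequence of minimizers has a subsequence converging to a minimizer.

By convexity and symmetry, the odd part of a minimizer is a minimizer. Suppose an odd function $f$ does not vanish identically on $F_\tau$. Then $f$ is positive somewhere in one of the two balls. That ball contains the origin, where $f=0$, so both labeled points at its center are misclassified. At least one labeled point at the other center is misclassified as well. Hence $R^\epsilon(f)\ge3/5$.

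Assume that the conclusion of the proposition is false. Then the sets
$$E_n=\{(\tau,Q):\text{ for every }\lambda\le1/n,\text{ some minimizer of }J_\lambda\text{ vanishes on }F_\tau\}$$
cover $\Theta$. They are closed, so by Baire's theorem some $E_n$ has an interior point $(\tau_1,Q_1)$, and we may take $\tau_1>0$. Choose $\eta>0$ small and $\tau_0<\tau_1$ close to $\tau_1$, and set $Q=(1-\eta)Q_1+\eta\,\delta_{\tau_1+2\epsilon}$. Then $[\tau_0,\tau_1]\times\{Q\}\subset E_n$.

Fix $\lambda\le1/n$ and $\tau\in[\tau_0,\tau_1)$, and let $f$ be a minimizer for $(\tau,Q)$ that vanishes on $F_\tau$. Its gradient is continuous, and so vanishes on all of $F_\tau$. Therefore $\sup_{F_{\tau+\delta}}|f|=o(\delta)$ as $\delta\downarrow0$. Using $f$ as a competitor for $(\tau+\delta,Q)$ gives
$$W_\lambda(\tau+\delta,Q)\le W_\lambda(\tau,Q)+o(\delta).$$
A continuous function whose upper right Dini derivative is everywhere non-positive is non-increasing. Hence
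$$W_\lambda(\tau_1,Q)\le W_\lambda(\tau_0,Q)\qquad\text{for all }\lambda\le1/n.\tag{9}$$

Define $V(\tau)=\phi(0)\big(\tfrac45+\tfrac15Q([2\epsilon,\tau+2\epsilon])\big)$. If $f$ vanishes on $F_{\tau_1}$, then every point whose ball meets $F_{\tau_1}$ has loss at least $\phi(0)$. Thus $W_\lambda(\tau_1,Q)\ge V(\tau_1)$.

For an upper bound at $\tau_0$, take a linear functional $\ell$ with $\ell(e)=1$ and $|\ell(x)|\le\|x\|$, and let
$$h_c(x)=c\,\operatorname{sign}(\ell(x))\max(|\ell(x)|-\tau_0-\epsilon,\,0).$$
This function is odd and vanishes on $F_{\tau_0}$, and its infimum over $B(re)$ is $c\max(r-\tau_0-2\epsilon,0)$. So for the parameter $(\tau_0,Q)$, we have $R^\epsilon_\phi(h_c)\to V(\tau_0)$ as $c\to\infty$. The density of $\{N<\infty\}$ then gives $\limsup_{\lambda\to0}W_\lambda(\tau_0,Q)\le V(\tau_0)$. Since $V(\tau_1)-V(\tau_0)\ge\eta\,\phi(0)/5>0$, this contradicts (9). ∎

### 4.4 The Threshold

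The three propositions combine to give the main result.

**Theorem 1.** *Let $\phi$ satisfy Assumption 1. Fix any dimension $d$, any norm on $\mathbb R^d$, any $\epsilon>0$ and any $s>0$. Let $N$ be either $\|\cdot\|_{H^s}$ or $\|\cdot\|_{\mathrm{Lip}_s}$. Then $(\phi,N)$ is adversarially consistent if and only if $s\le1$.*

*Proof.* Let $s\le1$, and let $f_n$ be as in Definition 1. Lemma 3 and Proposition 1 give $\limsup_nR^\epsilon(f_n)\le L^\epsilon(g)$ for every $[0,1]$-valued $g\in C_c^\infty$. Lemma 2 then gives $R^\epsilon(f_n)\to R^\epsilon_*$. For $s>1$, apply Proposition 2 to the Sobolev norm and Proposition 3 to the Hölder norm. ∎

**Corollary 1.** *The RKHS norm of a Matérn kernel of smoothness $\nu>0$ on $\mathbb R^d$ forms an adversarially consistent pair with $\phi$ if and only if $d=1$ and $\nu\le1/2$. In particular, the Laplace kernel $e^{-|x-y|}$ is consistent for $d=1$ and inconsistent for every $d\ge2$.*

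*Proof.* After a rescaling of space, which only changes $\epsilon$, the kernel is a multiple of $G_s(x-y)$ with $s=\nu+d/2$. Its RKHS consists of the continuous representatives of $H^s$, with a norm proportional to $\|\cdot\|_{H^s}$. Among functions that agree a.e., the continuous one has the least value of $R^\epsilon_\phi$. So the RKHS minimizer is also a minimizer for the $H^s$ penalty, with $\lambda$ multiplied by a constant. Now apply Theorem 1 when $s\le1$ and Proposition 2 when $s>1$. ∎

## 5 Quantitative Bounds and Finite Samples

Proposition 1 yields explicit bounds. Let $N(f)$ be the larger of $\sup|f|$ and the Lipschitz constant of $f$ with respect to $\|\cdot\|$. This penalty is contractive. For $\delta\in(0,1]$ and a Borel function $h$, define
$$g(x)=\max\big(1-\operatorname{dist}(x,\{h>0\})/\delta,\,0\big),$$
with the distance measured in $\|\cdot\|$. Then $N(g)\le1/\delta$ and $L^\epsilon(g)\le R^{\epsilon+\delta}(h)$. Taking the infimum over $h$ in (2) shows that every minimizer $f$ of $J_\lambda$ obeys
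$$R^\epsilon(f)\le R^{\epsilon+\delta}_*+\frac{2\sqrt{\lambda\phi(0)}}{\kappa\,\delta}.$$
The error term depends on neither the distribution nor the dimension.

We next consider training on a sample. The distribution (5) is exactly symmetric, so one might hope that sampling noise removes the failure. It does not when $\lambda$ decays slowly, which is the regime where standard kernel methods are known to be consistent [16].

**Theorem 2.** *Let $\delta_n\ge0$ tend to $0$. Let $\hat J_\lambda$ be the regularized objective for the empirical distribution of $n$ independent examples, with training radius $\epsilon+\delta_n$.*

1. *Let $N$ be contractive and finite on $C_c^\infty$, for instance a Sobolev or Hölder norm of order $s\le1$. Suppose that $n\delta_n^d\to\infty$ and $\lambda_n\to0$. Then for every distribution and every $\eta>0$, with probability tending to one, all minimizers $f$ of $\hat J_{\lambda_n}$ satisfy $R^\epsilon(f)\le R^\epsilon_*+\eta$.*
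2. *Let $N=\|\cdot\|_{H^s}$ with $s>1$, and take the distribution (5) with $b>b_0$. There is a sequence $\lambda^0_n\to0$ such that, with probability tending to one, $R^\epsilon(f)\ge2R^\epsilon_*$ for every $\lambda\in[\lambda_n^0,1]$ and every minimizer $f$ of $\hat J_\lambda$.*

Part 2 allows $\delta_n=0$. The proof is in Appendix C.

## 6 Conclusion

For convex losses, the penalty decides whether regularized adversarial training is consistent. On the Sobolev and Hölder scales, consistency holds up to one derivative and fails beyond it.

Our results concern exact minimizers of the regularized objective, and our counterexamples have atoms. It remains open whether Sobolev penalties of order $s>1$ can fail for distributions with smooth densities, and whether a rapidly decaying $\lambda_n$ can restore their consistency on random samples. Weight decay for ReLU networks is another open case, since it permits kinks but is not contractive.

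## Appendix A. Basic Properties of Penalties: Proofs of Lemmas 1, 2 and 3

*Proof of Lemma 1.* By Fatou's lemma, $R^\epsilon_\phi$ is lower semicontinuous on $C(\mathbb R^d)$. So a minimizer exists when the sublevel sets of $N$ are compact. For the Hölder norms, compactness follows from the Arzelà–Ascoli theorem.

Now let $N$ be a Sobolev norm, and let $f_n$ be a minimizing sequence of $J_\lambda$. By the convexity of $R^\epsilon_\phi$ and the parallelogram law, $f_n$ is Cauchy in $H^s$. Pass to a subsequence that converges Lebesgue-a.e.

Komlós's theorem [13] states that an $L^1$-bounded sequence on a probability space has a subsequence whose Cesàro means converge almost everywhere. We may therefore assume that the Cesàro means of $\phi(I_\epsilon f_n)$ converge $\mathbb P_1$-a.e. to a function $a_1$, and that those of $\phi(-S_\epsilon f_n)$ converge $\mathbb P_0$-a.e. to a function $a_0$. Let $f=\limsup_n\frac1n\sum_{i\le n}f_i$. This Borel function represents the $H^s$ limit of $f_n$. Convexity and continuity of $\phi$ give $\phi(I_\epsilon f)\le a_1$ $\mathbb P_1$-a.e. and $\phi(-S_\epsilon f)\le a_0$ $\mathbb P_0$-a.e. Fatou's lemma then yields $J_\lambda(f)\le\inf J_\lambda$.

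The function $f$ may be infinite on a Lebesgue null set. With $C=\|f\|_{L^2}/\operatorname{vol}(B(0))^{1/2}$, we have $I_\epsilon f\le C$ and $S_\epsilon f\ge-C$ everywhere. Replacing the values $\pm\infty$ by $\pm C$ therefore neither decreases $I_\epsilon f$ nor increases $S_\epsilon f$. This gives a real-valued minimizer. ∎

*Proof of Lemma 2.* Let $f$ be Borel with values in a bounded interval $[a,b]$ containing $0$, and let $\delta>0$. By Lusin's theorem there are compact sets $A_1,A_0$ with $\mathbb P_i(A_i^c)\le\delta$ such that $m=I_\epsilon f$ is continuous on $A_1$ and $M=S_\epsilon f$ is continuous on $A_0$.

If $\|x-x'\|\le2\epsilon$, the balls $B(x)$ and $B(x')$ meet, so $m(x)\le M(x')$. By compactness there is an $r>0$ such that $m(x)\le M(x')+\delta$ for all $x\in A_1$ and $x'\in A_0$ with $\|x-x'\|\le2\epsilon+2r$. Define the upper semicontinuous function
$$h(y)=\max\big(\{a\}\cup\{m(x):x\in A_1,\ \|x-y\|\le\epsilon+r\}\big).$$
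Then $h\ge m(x)$ within distance $\epsilon+r$ of each $x\in A_1$, and $h\le M(x')+\delta$ within distance $\epsilon+r$ of each $x'\in A_0$. Mollify $h$ at radius $r$, and multiply by a cutoff that equals one on the $\epsilon$-neighborhood of $A_0\cup A_1$. This produces $g\in C_c^\infty$ with values in $[a,b]$ such that
$$I_\epsilon g\ge I_\epsilon f\ \text{ on }A_1,\qquad S_\epsilon g\le S_\epsilon f+\delta\ \text{ on }A_0 .$$

For an indicator function $f$, this gives $L^\epsilon(g)\le L^\epsilon(f)+3\delta$, which proves the first claim. Letting $\delta\to0$ also shows that the infimum of $R^\epsilon_\phi$ over $C_c^\infty$ is at most $R^\epsilon_\phi(f)$ for every bounded $f$. Finally, if $R^\epsilon_\phi(f)<\infty$, then the risks of the truncations of $f$ converge to $R^\epsilon_\phi(f)$ by dominated convergence [10, Appendix B]. This proves the second claim. ∎

*Proof of Lemma 3.* The map $T_t$ is $1$-Lipschitz and fixes $0$. This settles the Hölder case, and the case $H^1$ follows from the chain rule. For $0<s<1$, use the identity
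$$(1+y)^s=1+\frac{s}{\Gamma(1-s)}\int_0^\infty(1-e^{-ry})\,e^{-r}r^{-1-s}\,dr,\qquad y\ge0.$$
Let $\gamma_r$ be the Gaussian kernel of $e^{r\Delta}$. Plancherel's theorem gives
$$\|f\|_{H^s}^2=\|f\|_{L^2}^2+\frac{s}{2\Gamma(1-s)}\int_0^\infty\!\iint\gamma_r(x-y)\,(f(x)-f(y))^2\,dx\,dy\;e^{-r}r^{-1-s}\,dr.$$
Neither term increases when $f$ is replaced by $T_t\circ f$. ∎

## Appendix B. A Maximum Principle: Proof of Lemma 4

Write $A=(1-\Delta)^\sigma$. We will solve the equation $(A+n\mathbf 1_F)z_n=\psi$.

Since $\sigma\le1$, for each $t>0$ there is a probability measure $\pi_t$ on $(0,\infty)$ with $\int e^{-ry}\,d\pi_t(r)=e^{-ty^\sigma}$ for all $y\ge0$. It is a one-sided stable law when $\sigma<1$, and it is $\delta_t$ when $\sigma=1$. Hence $(A+n)^{-1}$ is convolution with
$$K_n=\int_0^\infty e^{-nt}\int e^{-r}\gamma_r\,d\pi_t(r)\,dt .$$
This kernel is non-negative, radial and non-increasing in $|x|$, and its integral is $1/(n+1)$. The Fourier transforms of the probability densities $(n+1)K_n$ tend to $1$ pointwise, so these densities converge weakly to $\delta_0$.

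**Construction.** On bounded integrable Borel functions, the map
$$z\mapsto K_n*(\psi+n\mathbf 1_{F^c}z)$$
contracts both the supremum norm and the $L^1$ norm by the factor $n/(n+1)$. Let $z_n=Z_n\psi$ be its unique fixed point, and set $\beta_n=n\mathbf 1_Fz_n$. The function $z_n$ is continuous, being the convolution of an integrable function with a bounded one. The fixed point equation gives $\sup|z_n|\le\sup|\psi|$. Taking Fourier transforms shows that this equation is equivalent to $z_n=G_\sigma*(\psi-\beta_n)$, and the latter holds everywhere by continuity.

**Positivity and symmetry.** The operator $Z_n$ is linear. Iterating from $z=0$ shows that it preserves non-negativity and oddness. For $\psi\ge0$, integrating $z_n=G_\sigma*(\psi-\beta_n)$ gives $0\le\int\psi-\int\beta_n$. For general $\psi$, the bound $\|\beta_n\|_{L^1}\le\|\psi\|_{L^1}$ follows from $|Z_n\psi|\le Z_n|\psi|$.

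If $h\in\mathcal K$ is bounded and $x_1>0$, then
$$K_n*h(x)=\int_{y_1>0}\big(K_n(x-y)-K_n(x-\varrho y)\big)h(y)\,dy\ge0 .$$
So convolution with $K_n$ preserves $\mathcal K$. When $\varrho F=F$, multiplication by $\mathbf 1_{F^c}$ preserves $\mathcal K$ as well, and therefore so does $Z_n$.

**Decay on $F$.** It suffices to treat $\psi\ge0$. For $j\le n$,
$$z_j=Z_n\big(\psi+(n-j)\mathbf 1_Fz_j\big)\ge z_n .$$
Thus $z_n$ decreases pointwise to a limit $z_\infty\ge0$.

Fix $x\in F$. The convex body $F$ contains a truncated circular cone with vertex $x$. Let $c>0$ be the fraction of directions in this cone. For $j\le n$,
$$z_n(x)\le\frac{\sup\psi}{n+1}+\int_{F^c}nK_n(x-y)\,z_j(y)\,dy.$$
The kernels $nK_n$ are radial and concentrate at the origin, while $z_j$ is bounded and continuous. Letting $n\to\infty$ therefore gives $z_\infty(x)\le(1-c)z_j(x)$. Letting $j\to\infty$ then gives $z_\infty(x)=0$. ∎

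## Appendix C. Proof of Theorem 2

Hats denote empirical quantities.

**Part 1.** We use the standard histogram argument [7]. Partition $\mathbb R^d$ into congruent cubes $U$ of $\|\cdot\|$-diameter $\delta_n$, and let
$$D_n=\sum_{i\in\{0,1\}}\sum_U|\mathbb P_i(U)-\hat{\mathbb P}_i(U)| .$$
Suppose one point of a cube, with a given label, is misclassified at radius $\epsilon$. Then every point of that cube, with the same label, is misclassified at radius $\epsilon+\delta_n$. Hence $R^\epsilon(f)\le\hat R^{\epsilon+\delta_n}(f)+D_n$ for all Borel $f$.

For fixed $r$, only $O(\delta_n^{-d})$ cubes meet $\{|x|\le r\}$. The Cauchy–Schwarz inequality gives
$$\mathbb ED_n\le O\big((n\delta_n^d)^{-1/2}\big)+2(\mathbb P_0+\mathbb P_1)(|x|>r),$$
and therefore $\mathbb ED_n\to0$.

By Lemma 2, choose a $[0,1]$-valued $g\in C_c^\infty$ with $L^\epsilon(g)\le R^\epsilon_*+\eta/2$. Apply Proposition 1 to the empirical distribution at radius $\epsilon+\delta_n$. Every minimizer $f$ then satisfies
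$$R^\epsilon(f)\le\hat L^{\epsilon+\delta_n}(g)+\frac{2\sqrt{\lambda_n\phi(0)}}\kappa N(g)+D_n .$$
The right side converges in probability to $L^\epsilon(g)$, by the uniform continuity of $g$ and the law of large numbers.

**Part 2.** We first show that the minimizer in Proposition 2 is stable. Consider a sequence of problems on the four labeled points of (5). Suppose that their weights converge to those of (5), their radii $\theta_i\epsilon\ge\epsilon$ converge to $\epsilon$, and their regularization parameters converge to some $\lambda>0$. Let $\tilde J_i$ and $\tilde J$ be the essential-supremum objectives of these problems and of the limiting problem. Let $f_i$ and $f$ be minimizers of the original problems. For large $i$ the three balls are disjoint, so $f_i$ also minimizes $\tilde J_i$.

For each center $c\in\{0,\pm be_1\}$, choose a smooth cutoff $\chi_c$ equal to one near $B(c)$, with the three supports compact and disjoint. Define
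$$g_i(x)=f(x)+\sum_c\chi_c(x)\Big(f\big(c+(x-c)/\theta_i\big)-f(x)\Big).$$
Dilations act strongly continuously on $H^s$, so $g_i\to f$ in $H^s$. For large $i$, the essential range of $g_i$ on each enlarged ball equals that of $f$ on the original ball. Hence $\tilde J_i(g_i)\to\tilde J(f)$. All terms of the objective are non-negative, and they do not decrease with the radius. Therefore
$$\tilde J(f_i)\le(1+o(1))\tilde J_i(f_i)\le(1+o(1))\tilde J_i(g_i)\to\tilde J(f).$$
Strong convexity gives $\lambda\|f_i-f\|_{H^s}^2\le\tilde J(f_i)-\tilde J(f)\to0$. By Proposition 2, $f$ takes both signs on subsets of $F$ of positive measure, so the same is true of $f_i$ for large $i$.

By compactness of $[1/j,1]$, for each integer $j\ge1$ there is an $\eta_j>0$ with the following property. If the four empirical weights are within $\eta_j$ of their means and $\delta_n\le\eta_j$, then for every $\lambda\in[1/j,1]$, every minimizer of $\hat J_\lambda$ takes both signs on $F$. Such a minimizer has $R^\epsilon\ge2p$. By the law of large numbers, we can choose $j(n)\to\infty$ so slowly that these conditions hold for $j=j(n)$ with probability tending to one. Take $\lambda^0_n=1/j(n)$. ∎
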